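# Graph-Preserving Bases for Functional Graphical Models: Chordality Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional graphical models describe conditional independence among random functions. They are usually fitted after each function has been replaced by finitely many projection scores, and the scores need not have the same graph as the functions. We ask whether a suitable choice of basis can always remove this truncation bias. For infinite-dimensional Gaussian functions with bounded regression operators, the answer is yes if and only if the graph is chordal. On a chordal graph, we construct one orthonormal basis per node such that the first $M$ scores have no false edge for any $M$, and have exactly the true graph for all large $M$. No separability condition is needed. Every other graph carries a model in which all truncations that explain 99% of the variance have a false edge. On many graphs, including the $4\times4$ grid, a false partial correlation can stay above a constant for all such truncations, however large. With Hilbert–Schmidt regression operators, the smallest bias achievable with $M$ scores has worst-case order exactly $1/M$, and we give a basis that attains it. Finally, on every graph, bases tailored to one target node remove the bias at that node, and we give a finite-sample guarantee for a data-driven version.

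## 1 Introduction

In neuroimaging, genomics and traffic monitoring, one observation often consists of many curves. A functional graphical model assigns a node to each curve and joins two nodes when their curves are dependent given all the others. Most estimators of this graph first project every curve onto $M$ basis functions and then learn a graph for the resulting scores.

The projection changes the problem. Conditioning on $M$ scores of a curve removes less dependence than conditioning on the whole curve, so the discarded coordinates act as hidden confounders. The false edges that they create are present in the population, and a larger sample does not remove them.

The literature handles this bias by assumption. Qiao et al. (2019) take the curves to be finite dimensional. Zapata et al. (2022) assume partial separability, under which one basis splits the process into independent layers. Zhao et al. (2024) allow general infinite-dimensional curves and an arbitrary basis, assume that the bias is small relative to the signal, and ask how the basis should be chosen. They show that the bias vanishes under partial separability. Beyond that case they offer a heuristic, and they leave a rigorous data-driven choice open.

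We determine what the choice of basis can achieve. The answer depends on the graph $G$ and on how much freedom the procedure has.

| Bases available to the procedure | False edges are avoidable in every model on $G$ |
|---|---|
| One basis shared by all nodes | if and only if $G$ is a disjoint union of cliques (Theorem 3) |
| One basis for each node | if and only if $G$ is chordal (Theorems 1 and 2) |
| One basis for each node, chosen anew for each target node | always (Corollary 1) |

The middle row is our main result. On chordal graphs, the exactness provided by partial separability is available without that assumption. On other graphs it can be out of reach even for an oracle that knows the distribution. The last row separates neighborhood selection from methods, such as the functional graphical lasso of Qiao et al. (2019), that use one set of scores for the whole graph.

We also measure the bias that cannot be removed. With bounded regression operators it need not tend to zero as $M\to\infty$, so thresholding cannot always repair it (Theorem 4). With Hilbert–Schmidt regression operators, its optimal worst-case order is $1/M$ (Theorem 5).

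### 1.1 Related Work

The closest papers are Zhao et al. (2024) and Zapata et al. (2022), described above. Zhu et al. (2016) construct priors for Gaussian processes on chordal graphs through basis expansions. Li et al. (2026) compute the effect of truncation in a fixed, known basis as a Schur complement, as in latent variable models (Chandrasekaran et al., 2012), and bound it by the square of the omitted interactions. We use the same formula and the same quadratic estimate, but we optimize over all bases. We know of no earlier lower bound on truncation bias that holds for every basis.

Waghmare et al. (2025) avoid truncation by working with correlation operators, and they argue that Hilbert–Schmidt regression is a substantial restriction. Lundborg et al. (2022) show that conditional independence of Gaussian functions has no nontrivial test. Their obstruction concerns finite samples, whereas ours persists when the distribution is known.

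Several of our ingredients are classical. Elimination orderings and marginalization over simplicial nodes come from the theory of decomposable models (Dirac, 1961; Asmussen and Edwards, 1983; Lauritzen, 1996). Chordality has a similar role in positive definite completion (Grone et al., 1984). One counterexample exploits the fact that canonical weight functions need not be square integrable (He et al., 2003). Theorems 4 and 5 reduce to the absence of almost invariant subspaces, for the unilateral shift (Halmos, 1968) and for generic matrices (von Neumann, 1942; Herrero and Szarek, 1986). The reduction, Lemma 2, is the new step in those proofs.

### 1.2 Notation

We write $[p]=\{1,\dots,p\}$ and $\mathbb H=L^2[0,1]$. All Hilbert spaces are real. Norms of vectors are written $|\cdot|$, operator norms $\|\cdot\|$, and Hilbert–Schmidt norms $\|\cdot\|_{\rm HS}$. The element of $\mathbb H^p$ with $u$ in position $j$ and zeros elsewhere is $u^{(j)}$. The unit vectors of $\ell^2$ are $e_1,e_2,\dots$, and $S$ is the shift $Se_m=e_{m+1}$.

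Graphs have node set $[p]$ and are identified with their edge sets. A *hole* is an induced cycle of length at least four, and a graph is *chordal* if it has no hole. A node is *simplicial* if its neighbors form a clique. A chordal graph with at least two nodes has at least two simplicial nodes (Dirac, 1961). A *minimal separator* is a set of nodes whose removal leaves at least two components that each contain a neighbor of every node in the set.

### 1.3 Outline of the Paper

Section 2 defines the model and the proposed bases. Section 3 states the results, and Section 4 discusses what remains open. Proofs are in Appendix A and supporting lemmas are in Appendix B.

## 2 Methodology

### 2.1 Functional Graphical Model

A *model* is a centered Gaussian element $g=(g_1,\dots,g_p)$ of $\mathbb H^p$ with injective covariance operator. Injectivity makes every curve infinite dimensional. The graph $G(g)$ contains the edge $jk$ unless $g_j$ and $g_k$ are independent given the remaining curves $g_{-jk}$. We write $\mathscr N_j$ for the neighborhood of $j$ in $G(g)$, and we call $g$ a *model on $G$* if $G(g)\subseteq G$.

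**Assumption 1 (Regular model).** For every $j$ and $A\subseteq[p]\setminus\{j\}$, the regression $\mathbb E[g_j\mid g_A]$ is a bounded linear operator applied to $g_A$.

By injectivity, the coefficients of such a regression are unique. The coefficient of $g_k$ therefore vanishes exactly when $g_j$ and $g_k$ are independent given $g_{A\setminus\{k\}}$. In particular,

$$g_j=\sum_{k\in\mathscr N_j}\mathscr B_{jk}g_k+\varepsilon_j,\qquad \varepsilon_j\text{ independent of }g_{-j}.\tag{1}$$

**Assumption 2 (Hilbert–Schmidt model).** Representation (1) holds for every $j$ with Hilbert–Schmidt operators $\mathscr B_{jk}$.

This is Assumption 1 of Zhao et al. (2024). It implies regularity (Lemma 1).

### 2.2 Truncation and Its Bias

A *truncation* is a tuple $V=(V_1,\dots,V_p)$ of finite-dimensional subspaces of $\mathbb H$. Sums and inclusions of truncations are taken node by node. The score vector $x_j$ collects $\langle g_j,f\rangle$ as $f$ runs over a basis of $V_j$. Given one orthonormal basis for each node, $V^M$ denotes the truncation spanned by their first $M$ elements.

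Let $G(V)$ be the conditional independence graph of $(x_1,\dots,x_p)$. Let $\rho_{jk}(V)$ be the largest canonical correlation between $x_j$ and $x_k$ given $x_{-jk}$, so that $jk\in G(V)$ exactly when $\rho_{jk}(V)>0$. The *bias* of $V$ is its strongest false edge,

$$b(V)=\max_{jk\notin G(g)}\rho_{jk}(V).$$

A truncation can avoid false edges by discarding everything. To exclude this, we call $V$ *adequate* if the orthogonal projection of each $g_j$ onto $V_j$ retains at least 99% of $\mathbb E|g_j|^2$.

### 2.3 Choice of Basis

**Chordal graphs.** Let $g$ be a regular model on a chordal graph $G$. Number the nodes by repeatedly removing a simplicial node. Then $\mathrm{pa}(j)=\{k>j:jk\in G\}$ is a clique for every $j$. Appendix A.1 shows that

$$g_j=\sum_{k\in\mathrm{pa}(j)}\mathscr A_{jk}g_k+\zeta_j,\qquad \zeta_j\text{ independent of }(g_{j+1},\dots,g_p),\tag{2}$$

with bounded $\mathscr A_{jk}$. We call $V$ *closed* if $\mathscr A_{jk}^*V_j\subseteq V_k$ whenever $k\in\mathrm{pa}(j)$. For a closed truncation, (2) passes to the scores with no remainder. The smallest closed truncation containing a given $F$, such as a set of principal components, is found in one pass.

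> **Algorithm 1 (Closure).** Start from $V=F$. For $j=1,\dots,p$ and each $k\in\mathrm{pa}(j)$, replace $V_k$ by $V_k+\mathscr A_{jk}^*V_j$. Return $\mathrm{cl}(F)=V$.

If $\dim F_j\le M$ for all $j$, the dimension at node $k$ is at most $M$ times the number of increasing paths that end at $k$. On a forest this is at most $pM$.

**One target node.** On any graph, fix $j$ and $V_j$, and take $V_k\supseteq\mathscr B_{jk}^*V_j$ for $k\ne j$. Then (1) passes to the scores with no remainder. Section 3.5 estimates these spaces from data.

**General graphs.** When one truncation must serve all nodes, we use the leading eigenfunctions of

$$\mathscr T_j=\sum_{k\in\mathscr N_j}(\mathscr B_{jk}\mathscr B_{kj})^*.\tag{3}$$

For $p=2$, these are the canonical weight functions.

## 3 Theoretical Properties

### 3.1 Existence of Graph-Preserving Bases

**Theorem 1 (Chordal Graphs).** *Let $g$ be a regular model on a chordal graph $G$, and let $F$ be any truncation. Then $G(\mathrm{cl}(F))\subseteq G$. Moreover, there are orthonormal bases of $\mathbb H$, one for each node, such that*

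1. *$G(V^M)\subseteq G$ for every $M\ge1$;*
2. *$F\subseteq V^M$ and $G(g)\subseteq G(V^M)$ for all large $M$.*

*Proof.* See Appendix A.1.

When $G(g)$ is itself chordal, the scores therefore never have a false edge and eventually have exactly the true graph.

For an arbitrary graph, fix a node $j$ and join all the other nodes to one another. The resulting graph is chordal and leaves $\mathscr N_j$ unchanged. Theorem 1 then gives the following.

**Corollary 1 (Neighborhood Selection).** *For every regular model and every node $j$, there are orthonormal bases, one for each node, such that the neighborhood of $j$ in $G(V^M)$ is contained in $\mathscr N_j$ for every $M$ and equals $\mathscr N_j$ for all large $M$.*

### 3.2 Necessity of Chordality

**Theorem 2 (Characterization).** *For a graph $G$, the following are equivalent.*

- *(a) $G$ is chordal.*
- *(b) Every regular model on $G$ has orthonormal bases with $G(V^M)\subseteq G$ for all $M$.*
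- *(c) Every regular model on $G$ has at least one adequate truncation with $G(V)\subseteq G$.*
- *(d) In every Hilbert–Schmidt model on $G$, every truncation is contained in a truncation $V$ with $G(V)\subseteq G$.*

*Proof.* See Appendix A.3.

The counterexample to (c) uses the square integrability of basis functions. The counterexample to (d) does not, and it prescribes only one score per curve. The next result shows that, even under Assumption 2, there may be no correct truncation at all.

**Theorem 3 (Hilbert–Schmidt Models without a Correct Truncation).**

1. *There is a Hilbert–Schmidt model on six nodes, with graph $K_{2,4}$, such that $G(V)\ne G(g)$ for every truncation $V$.*
2. *If $G$ is not a disjoint union of cliques, there is a Hilbert–Schmidt model on $G$ such that $G(V)\not\subseteq G$ whenever $V_1=\dots=V_p\ne\{0\}$.*

*Proof.* See Appendix A.4.

On a disjoint union of cliques the components are independent, so every truncation satisfies $G(V)\subseteq G$.

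Zhao et al. (2024) make two proposals: tailor the basis to the target node, and project all curves onto that one basis. Corollary 1 supports the first. Part 2 shows that the second can force a false neighbor for every basis and every $M$, already on a path with three nodes. This is consistent with their recovery theorem, which removes small coefficients by thresholding.

### 3.3 Bias That Does Not Vanish

Without Assumption 2, false edges need not become small.

**Theorem 4 (Persistent Bias).** *Suppose that some minimal separator of $G$ contains four pairwise nonadjacent nodes. Then there are a regular model on $G$ and a constant $c>0$ such that every adequate truncation satisfies*

$$\max_{jk\notin G}\rho_{jk}(V)\ge c.$$

*Furthermore, there is a regular model on seven nodes in which every adequate truncation gives some non-edge a larger value of $\rho_{jk}(V)$ than some true edge.*

*Proof.* See Appendix A.5.

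The constant depends neither on the bases nor on the dimensions, so the conclusion covers data-dependent choices. Collinearity is not the cause: the correlation operators of these models are bounded and boundedly invertible.

The hypothesis holds for every square grid of side at least four, with a diagonal as the separator. Dallard et al. (2024) show that a graph violating it has a tree decomposition in which no bag contains seven pairwise nonadjacent nodes. The hypothesis therefore also holds for every graph with maximum degree $s$ and treewidth at least $6(s+1)$.

### 3.4 The Optimal Basis for Hilbert–Schmidt Models

Let $\mathcal F(s,B,\kappa,M_0)$ be the class of Hilbert–Schmidt models with the following properties. The maximum degree is at most $s$, we have $\|\mathscr B_{jk}\|_{\rm HS}\le B$, the first $M_0$ principal components form an adequate truncation, and

$$\operatorname{Var}\Big(\sum_j\langle\varepsilon_j,f_j\rangle\Big)\ge\kappa\sum_j\operatorname{Var}\langle\varepsilon_j,f_j\rangle\quad\text{for all }f\in\mathbb H^p.\tag{4}$$

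Every Hilbert–Schmidt model lies in such a class with $\kappa>0$. Let $\rho^\infty_{jk}$ be the supremum of the correlation between a score of $\varepsilon_j$ and a score of $\varepsilon_k$. It is positive exactly on the edges.

**Theorem 5 (Optimal Bias).**

1. *Let $g\in\mathcal F(s,B,\kappa,M_0)$ and $M\ge M_0$. Let $V_j$ be spanned by the first $M_0$ principal components of $g_j$ and by eigenfunctions of $\mathscr T_j$ for its $M-M_0$ largest positive eigenvalues (all of them, if there are fewer). Then*

$$b(V)\le\beta:=\frac{s^2B^2}{\kappa^2(M-M_0+1)},\qquad \rho_{jk}(V)\ge\rho_{jk}^\infty-2\sqrt\beta-\beta\quad\text{for all }j\neq k.$$

2. *There is an absolute constant $c>0$ such that, for all $B>0$ and integers $M\ge B^2$, some six-node model in $\mathcal F(4,B,1/2,1)$ has $b(V)\ge cB^2/M$ for every adequate truncation with $\max_j\dim V_j\le M$.*

*Proof.* See Appendix A.6.

For fixed $s\ge4$, $\kappa\le1/2$ and $M_0$, the number of scores needed to bring the bias below a small level $\tau$ is thus of order $B^2/\tau$ in the worst case. The upper bound involves neither $p$ nor any eigenvalue gap.

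### 3.5 Data-Dependent Function Basis

Fix a target $j$, and let $V_j$ have orthonormal basis $f_1,\dots,f_M$. Given independent copies $(g_{i1},\dots,g_{ip})$ of $g$, $i\in[n]$, let $\hat h^m$ solve the convex problem

$$\min_{h}\ \frac1n\sum_{i=1}^n\Big(\langle g_{ij},f_m\rangle-\sum_{k\ne j}\langle g_{ik},h_k\rangle\Big)^2\quad\text{subject to}\quad\sum_{k\ne j}|h_k|\le L.$$

Put $\hat V_k=\mathrm{span}(\hat h_k^1,\dots,\hat h^M_k)$, and let $\hat x_k$ be the scores of a new observation on $\hat V_k$. For $Y=\langle g_j,f\rangle$, the variances explained by node $k$ before and after truncation are

$$d_k(f)=\operatorname{Var}(Y\mid g_{-jk})-\operatorname{Var}(Y\mid g_{-j}),\qquad \hat d_k(f)=\operatorname{Var}(Y\mid\hat x_{-jk})-\operatorname{Var}(Y\mid\hat x_{-j}).$$

**Proposition 1.** *Let $g$ be regular, with $\mathbb E|g_k|^2\le1$, $\sum_k\|\mathscr B_{jk}\|\le L$, and $\operatorname{Cov}(\varepsilon_k)\succeq\kappa\operatorname{Cov}(g_k)$ for all $k$. Let $\alpha\in(0,1)$ and $n\ge\log(p/\alpha)$. With probability at least $1-\alpha$, every unit vector $f\in V_j$ satisfies*

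$$\hat d_k(f)\le\nu_n\quad(k\notin\mathscr N_j),\qquad \hat d_k(f)\ge d_k(f)-\nu_n\quad(k\in\mathscr N_j),$$

*where $\nu_n=CM(1+L)^2\kappa^{-1}\sqrt{\log(p/\alpha)/n}$ and $C$ is an absolute constant.*

*Proof.* See Appendix A.7.

With a fixed basis, the bias is unaffected by $n$. With the learned basis it tends to zero at fixed $M$, and every neighbor that is visible from $V_j$ remains visible.

## 4 Conclusion

Chordality decides whether one set of projection scores can always represent a Gaussian functional graphical model exactly. Neighborhood selection can avoid this restriction if each predictor receives its own basis, adapted to the target. When a single truncation is required, Assumption 2 makes the bias vanish, and the eigenfunctions of (3) give the optimal worst-case order.

Our negative results are worst-case statements, and the exact bases of Theorem 1 depend on the distribution. We have not determined which graphs satisfy statement (c) of Theorem 2 when only Hilbert–Schmidt models are allowed. We also do not know whether the four nodes in Theorem 4 can be reduced to three or two.

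## Appendix A. Technical Proofs

Throughout, a truncation is called *Markov* if $G(V)\subseteq G$.

### A.1 Proof of Theorem 1

**Step 1: representation (2).** We show by induction that $(g_j,\dots,g_p)$ is a model on the subgraph induced by $\{j,\dots,p\}$. Assume this for $j$, and let $k,l>j$ be nonadjacent. Since $\mathrm{pa}(j)$ is a clique, one of them, say $k$, is not adjacent to $j$. The regression of $g_k$ on the other curves among $g_j,\dots,g_p$ then involves neither $g_j$ nor $g_l$. It is therefore also the regression on the other curves among $g_{j+1},\dots,g_p$, which proves the claim for $j+1$. Regressing $g_j$ on the later curves now gives (2).

**Step 2: closed truncations are Markov.** For $f\in V_j$, (2) gives

$$\langle g_j,f\rangle=\sum_{k\in\mathrm{pa}(j)}\langle g_k,\mathscr A_{jk}^*f\rangle+\langle\zeta_j,f\rangle.$$

If $V$ is closed, the law of $x_j$ given $x_{j+1},\dots,x_p$ thus depends only on $x_{\mathrm{pa}(j)}$. The joint density factors over the cliques $\{j\}\cup\mathrm{pa}(j)$, so $V$ is Markov.

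**Step 3: adding one dimension at a time.** A *move* adds one dimension at one node. We need two facts.

(α) If $C\subseteq C'$ are closed, a sequence of moves leads from $C$ to $C'$ through closed truncations. Indeed, take the largest $k$ with $C_k\ne C'_k$ and add a vector of $C_k'\setminus C_k$. Its images lie in the spaces $C'_l=C_l$ with $l>k$, so closedness is preserved.

(β) Let $[u]$ be the truncation spanned by one vector $u\neq0$ at a node $k$. A sequence of moves leads from $[u]$ to $\mathrm{cl}[u]$ through Markov truncations. To see this, start from $\mathrm{cl}[u]$, whose space at $k$ is $\mathrm{span}(u)$, and work backwards. If at least two nodes have nonzero spaces, those nodes induce a chordal graph with a simplicial node $l\ne k$. Replace the space at $l$ by a hyperplane. This marginalizes one score at $l$, which changes only the precision blocks indexed by $l$ and its neighbors in the induced graph. These nodes form a clique, so the truncation stays Markov.

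**Step 4: equal dimensions.** Call truncations *independent* if their scores are independent. A sum of mutually independent Markov truncations is Markov. The sum is direct at each node, because every nonzero score has positive variance.

The closure $\mathrm{cl}[u]$ is spanned by finitely many vectors that depend linearly on $u$. Its independence from a given truncation therefore amounts to finitely many linear equations in $u$. As $\mathbb H$ is infinite dimensional, they have a nonzero solution at every node.

Fix an orthonormal basis of $\mathbb H$. Let $F^t$ be the closure of $F$ together with the first $t$ elements of that basis at every node. We make moves in stages $t=1,2,\dots$. With each move we also add one vector, called a *filler*, at each of the other $p-1$ nodes. A filler $u$ of stage $t$ is chosen so that $\mathrm{cl}[u]$ is independent of $F^t$ and of the closures of all earlier fillers.

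Let $\mathcal U_t$ be the set of fillers of stage $t$. Put $\mathcal U_0=\emptyset$, $C^0=0$, and

$$C^t=F^t+\sum_{u\in\mathcal U_1\cup\dots\cup\mathcal U_{t-1}}\mathrm{cl}[u].$$

Each $C^t$ is closed. Stage $t$ starts from $C^{t-1}+\sum_{u\in\mathcal U_{t-1}}[u]$ and has two phases.

1. By (β), grow each $[u]$ with $u\in\mathcal U_{t-1}$ to $\mathrm{cl}[u]$.
2. By (α), grow the closed truncation $C^{t-1}+\sum_{u\in\mathcal U_{t-1}}\mathrm{cl}[u]$ to $C^t$.

The stage is finite and ends at $C^t+\sum_{u\in\mathcal U_t}[u]$.

In the first phase, the current truncation is the sum of $C^{t-1}$, one Markov truncation inside each $\mathrm{cl}[u]$, and the new fillers. In the second phase, it is the sum of a closed truncation inside $C^t$ and the new fillers. In both cases the summands are Markov and mutually independent. Hence the current truncation is always Markov, and each move with its fillers raises the dimension at every node by exactly one.

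We obtain nested Markov truncations $V^M$ with $\dim V_j^M=M$, whose union contains every $F^t$. Gram–Schmidt orthonormalization gives the required bases.

**Step 5: true edges appear.** For $jk\in G(g)$, the continuous bilinear form $\operatorname{Cov}(\langle g_j,f\rangle,\langle g_k,h\rangle\mid g_{-jk})$ is nonzero at some pair $f,h$ of basis functions. As $M\to\infty$, conditional expectations given the scores $x_{-jk}$ of $V^M$ converge in mean square to those given $g_{-jk}$. The conditional covariance given $x_{-jk}$ is therefore nonzero for large $M$. ∎

### A.2 The Precision of the Scores and a Family of Examples

Suppose that $\operatorname{Cov}(g)=D\Theta^{-1}D$. Here $D=\bigoplus_jD_j$ is self-adjoint and injective, and $\Theta$ is bounded, positive and boundedly invertible.

Given $V$, put $U_j=D_jV_j$. Let $P_j$ be the orthogonal projection onto $U_j$, and put $W_j=I-P_j$, $P=\bigoplus_jP_j$ and $W=I-P$. Let $Q$ be the inverse of $W\Theta W$ on the range of $W$, extended by zero. In orthonormal coordinates on the $U_j$, the scores have covariance $P\Theta^{-1}P$. By block inversion, their precision and partial canonical correlations are

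$$\tilde\Theta=P\Theta P-P\Theta Q\Theta P,\qquad\rho_{jk}(V)=\|\tilde\Theta_{jj}^{-1/2}\tilde\Theta_{jk}\tilde\Theta_{kk}^{-1/2}\|.\tag{5}$$

Since $\|\Theta^{-1}\|^{-1}P\preceq\tilde\Theta\preceq P\Theta P$,

$$\|\tilde\Theta_{jk}\|\big/\max_l\|\Theta_{ll}\|\ \le\ \rho_{jk}(V)\ \le\ \|\Theta^{-1}\|\,\|\tilde\Theta_{jk}\|.\tag{6}$$

Suppose further that $\Theta=I-\Xi$ with $\|\Xi\|\le1/2$. Then $\|Q-W\|\le2\|\Xi\|$ and $Q\succeq W/2$. For $j\ne k$ with $\Xi_{jk}=0$, and for $x\in U_j$ and $y\in U_k$,

$$\langle x,\tilde\Theta_{jk}y\rangle=-\langle\Xi x^{(j)},Q\,\Xi y^{(k)}\rangle.\tag{7}$$

In particular,

$$\tilde\Theta_{jk}=0\ \text{ and }\ \Xi x^{(j)}=\Xi y^{(k)}=z\quad\Longrightarrow\quad z_l\in U_l\text{ for every }l.\tag{8}$$

In all our examples, we identify $\mathbb H$ with $\ell^2$ and take $D_j=D_0=\mathrm{diag}(\sigma_m)$, where $1=\sigma_1\ge\sigma_m>0$ and $\sum_m\sigma_m^2\le1.65$. We take $\Theta=\Omega\otimes I-\Xi$, where $\Omega$ is a positive definite $p\times p$ matrix, $\Xi$ is self-adjoint with $\Xi_{jj}=0$, and $\|\Xi\|<\lambda_{\min}(\Omega)$. Unless stated otherwise, $\Omega=I$, $\sigma_m=1/m$, and blocks of $\Xi$ that are not specified, directly or by symmetry, are zero.

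The matrix $\Xi'=D\Xi D^{-1}$ will always define a bounded operator. Put $\Theta'=\Omega\otimes I-\Xi'$. Then $\Theta'D=D\Theta$, so $\operatorname{Cov}(\Theta'g,g)=D^2$ is block diagonal. Thus $(\Theta'g)_A$ is independent of $g_{A^c}$ for every $A$, and $G(g)$ consists of the pairs with $\Theta_{jk}\ne0$. We use three consequences.

- **(E1)** If $\Omega=I$, then $\mathscr B_{jk}=\Xi'_{jk}$ and $\operatorname{Cov}(\varepsilon)=D\Theta D$.
- **(E2)** If $\|\Xi'\|<\lambda_{\min}(\Omega)$, every principal block $\Theta'_{AA}$ is invertible by a Neumann series, so the model is regular.
- **(E3)** If $\|(\Theta^{-1})_{jj}-I\|\le0.01$ and $V$ is adequate, then $|W_je_1|\le0.13$.

To verify (E3), let $\Pi$ project onto $V_j$. Adequacy gives

$$0.99\,|(I-\Pi)e_1|^2\le\mathbb E|(I-\Pi)g_j|^2\le0.01\cdot1.01\cdot1.65.$$

Hence $|W_je_1|\le|e_1-D_0\Pi e_1|=|D_0(I-\Pi)e_1|\le0.13$.

### A.3 Proof of Theorem 2

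Theorem 1 and Lemma 1 show that (a) implies (b) and (d). Taking $M$ large shows that (b) implies (c). It remains to refute (c) and (d) when $G$ has a hole $H$, whose nodes we label cyclically.

Put $\theta=10^{-3}$, $a_m=2^{-m}/100$, and

$$J=e_1e_1^*+\sum_{m\ge1}a_m\,(e_{m+1}e_m^*+e_me_{m+1}^*).\tag{9}$$

Let $\Xi_{jk}=\theta J$ for consecutive nodes of $H$. Then $\|\Xi\|\le0.003$, so $\|Q-W\|\le0.01$ and (E3) applies.

**Claim.** *Let $V$ be Markov, $v\in\ell^2$, and $t=\max_{l\in H}|W_lv|$. If each $U_j$ with $j\in H$ contains a vector $y_j$ with $|Jy_j-v|\le t/50$, then $t=0$.*

Choose $l$ attaining the maximum, and put $w_i=(W_iv)^{(i)}$. The vectors

$$z=\theta^{-1}W\Xi y_{l-1}^{(l-1)},\qquad z'=\theta^{-1}W\Xi y_{l+1}^{(l+1)}$$

lie within $0.03t$ of $w_{l-2}+w_l$ and $w_l+w_{l+2}$, respectively. All four vectors have norm at most $1.5t$. Also $\langle w_{l-2}+w_l,w_l+w_{l+2}\rangle\ge t^2$, whether or not $l-2$ and $l+2$ coincide. The nodes $l-1$ and $l+1$ are nonadjacent in $G$, so (7) gives

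$$0=\langle z,Qz'\rangle\ge t^2-2(0.03)(1.5)t^2-0.01(1.5)^2t^2\ge0.8\,t^2.$$

This proves the claim.

**Failure of (d).** With $\sigma_m=1/m$, the model is Hilbert–Schmidt by (E1). Suppose that $V$ is Markov and that every $V_j$ contains $e_1$. Then $U=\bigcap_{j\in H}U_j$ contains $e_1$. For $u\in U$, the claim with $v=Ju$ and $y_j=u$ shows that $Ju\in U$. So $U$ contains all $J^me_1$. These vectors are linearly independent, because the last nonzero coordinate of $J^me_1$ is in position $m+1$. This contradicts $\dim U<\infty$.

**Failure of (c).** Now take $\sigma_{m+1}=a_m\sigma_m/4$. Then

$$D_0^{-1}JD_0=4S+e_1e_1^*+\tfrac14\sum_m a_m^2\,e_me_{m+1}^*.\tag{10}$$

This operator and its adjoint $D_0JD_0^{-1}$ have norm at most $6$, so the model is regular by (E2).

The operator $J$ is compact and $\|J-e_1e_1^*\|\le0.01$. By Weyl's inequality, $J=\lambda\phi\phi^*+J'$ with $|\phi|=1$, $1\le\lambda\le1.01$, $J'\phi=0$ and $\|J'\|\le0.01$. The equation $J\phi=\lambda\phi$ shows that $\phi$ lies within $0.01$ of a multiple of $e_1$ of norm at most one.

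Suppose that $V$ is adequate and Markov. Put $t_j=|W_j\phi|$ and $t=\max_{j\in H}t_j$. By (E3), $t\le0.14$. We have

$$JP_j\phi=\lambda(1-t_j^2)\phi-J'W_j\phi.$$

Hence $y_j=P_j\phi/\{\lambda(1-t_j^2)\}$ satisfies $|Jy_j-\phi|\le t/50$. The claim gives $\phi\in U_j$, so $\phi=D_0f$ for some nonzero $f\in\ell^2$. Then $D_0^{-1}JD_0f=\lambda f$. But (10) gives $|D_0^{-1}JD_0f|\ge2|f|$, a contradiction. ∎

### A.4 Proof of Theorem 3

We keep $\theta$, $a_m$ and $J$ from (9) and take $\sigma_m=1/m$. Both models below are Hilbert–Schmidt by (E1).

**Part 1.** Name the nodes $a,a',1,2,3,4$. Put $\Xi_{la}=\Xi_{la'}=\theta T_l$, where $T_1=T_2=J$ and $T_3=T_4=e_1e_1^*$. Suppose that $G(V)=K_{2,4}$.

If $U_3\perp e_1$, then (5) shows that node 3 is isolated in $G(V)$. The same holds for node 4. So $U_3$ and $U_4$ each contain a vector with first coordinate 1. Applying (8) to these vectors gives $e_1\in U_a\cap U_{a'}$.

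Now let $u\in U_a\cap U_{a'}$. Applying (8) to the pair $a,a'$ gives $Ju\in U_1\cap U_2$. Applying it to the pair $1,2$ gives $J^2u\in U_a\cap U_{a'}$. Thus $U_a$ contains the linearly independent vectors $J^{2m}e_1$, $m\ge0$, which is impossible.

**Part 2.** The graph contains an induced path $1-2-3$. Put $\Xi_{21}=\Xi_{23}=\theta T$ with $T=\sum_ma_me_{m+1}e_m^*$. If all the $V_j$ coincide, then all the $U_j$ equal one space $U$. If also $13\notin G(V)$, then (8) gives $TU\subseteq U$. For $u\ne0$, the vectors $T^mu$ have their first nonzero coordinates in distinct positions, so they are linearly independent. Hence $U=\{0\}$. ∎

### A.5 Proof of Theorem 4

**The operators.** Let $\Delta_1=(S+S^*)/2$. Let $\Delta_2$ be diagonal, with $m$-th entry equal to the element of $\{-1,0,1\}$ congruent to $m$ modulo 3. The projections $E_i$ onto the coordinates $m\equiv i\pmod 3$ are polynomials in $\Delta_2$, and

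$$S=2\sum_{i\bmod3}E_{i+1}\Delta_1E_i.$$

For an orthogonal projection $\Pi$, self-adjointness gives $\|\Pi\Delta_i-\Delta_i\Pi\|=\|(I-\Pi)\Delta_i\Pi\|$. The product rule for commutators therefore gives an absolute constant $K'$ with

$$\|(I-\Pi)S\Pi\|\le K'\max_i\|(I-\Pi)\Delta_i\Pi\|.\tag{11}$$

Define $T_1,\dots,T_4$ from $\Delta_1,\Delta_2$ as in Lemma 2. With $\sigma_m=1/m$ we have $\|D_0\Delta_iD_0^{-1}\|\le2$, and the binomial series gives $\|D_0T_lD_0^{-1}\|\le2$.

**The model.** Let $1,2,3,4$ be the nonadjacent nodes of the separator. Let $X$ and $X'$ be two components left by the separator in which each $l\in[4]$ has neighbors $v_l\in X$ and $v_l'\in X'$. Put $\Xi_{lv_l}=\Xi_{lv'_l}=\theta T_l$.

Let $\Omega$ be block diagonal. Its block on $X$ is $\Omega_X=|X|^{-1}I+\gamma L_X$, where $L_X$ is the Laplacian of the subgraph induced by $X$. Its block on $X'$ is defined in the same way, and it is the identity elsewhere. This is a model on $G$. Nodes outside $X\cup X'\cup[4]$ are independent of everything else and can be ignored.

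Let $w$ be the constant positive unit vector of $\mathbb R^X$, and let $1_v$ be the coordinate vector of $v\in X$. Since $X$ is connected, $\Omega_X^{-1/2}1_v\to w$ as $\gamma\to\infty$, and so $(\Omega^{-1})_{vv}\to1$. Also $\Omega\succeq I/p$ for every $\gamma\ge0$. We first take $\theta$ small and then $\gamma$ large. Then (E2) and (E3) apply.

**Reduction to six blocks.** Treat $X$ and $X'$ as single nodes $a$ and $a'$. Replace $\Theta$ by $I-\Omega^{-1/2}\Xi\Omega^{-1/2}$ and $\bigoplus_jU_j$ by its image under $\Omega^{-1/2}$, where we abbreviate $\Omega\otimes I$ to $\Omega$. We have $\tilde\Theta=A(A^*\Theta^{-1}A)^{-1}A^*$ for any injective $A$ with range $\bigoplus_jU_j$. The change therefore replaces $\tilde\Theta$ by $\Omega^{-1/2}\tilde\Theta\,\Omega^{-1/2}$.

Put $\iota_au=w\otimes u$, define $\iota_{a'}$ likewise, and let $\iota_l=I$ for $l\in[4]$. As $\gamma\to\infty$, the operator $\Omega^{-1/2}\Xi\Omega^{-1/2}$ converges in norm to the operator $\theta\Xi^0$ of Lemma 2. For adequate $V$, (E3) shows that $\iota_ae_1$ lies within $0.13+|\Omega_X^{-1/2}1_v-w|$ of the new space at $a$, and similarly at $a'$. So for one large $\gamma$, Lemma 2 applies with $e=e_1$ to every adequate $V$.

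Lemma 2, (11) and Lemma 3 give $K'K\sqrt\delta>1/2$. Thus $\delta$ exceeds an absolute constant $\delta_0>0$. If $\theta\le\delta_0/2$, some block of $\Omega^{-1/2}\tilde\Theta\,\Omega^{-1/2}$ indexed by a non-edge of $K_{2,4}$ has norm at least $\delta_0\theta^2/2$. No edge of $G$ joins the two corresponding sets of nodes. As $\|\Omega^{-1}\|\le p$, some $jk\notin G$ has $\|\tilde\Theta_{jk}\|\ge\delta_0\theta^2/(2p^2)$. Now (6) gives the first assertion.

**Seven nodes.** Take this model for $G=K_{2,4}$, and add a node 5 with $\Xi_{5a}=\mu e_1e_1^*$. The matrix $\tilde\Theta=(P\Theta^{-1}P)^{-1}$ differs from its value at $\mu=0$ by $O(\mu)$, uniformly in $V$. By (6), the true edge $5a$ has $\rho_{5a}(V)=O(\mu)$, while some non-edge stays above a positive constant that does not depend on $\mu$. A small $\mu>0$ finishes the proof. ∎

### A.6 Proof of Theorem 5

**Part 1.** Put $D_j=\operatorname{Cov}(\varepsilon_j)^{1/2}$. This operator is injective, so it has dense range. The map $D_jf\mapsto\langle\varepsilon_j,f\rangle$ extends to an isometry $\eta_j$ from $\mathbb H$ into the square-integrable random variables. Put $\eta(u)=\sum_j\eta_j(u_j)$, and define $\Theta$ by $\langle u,\Theta v\rangle=\mathbb E[\eta(u)\eta(v)]$. Then $\Theta_{jj}=I$ and $\|\Theta_{jk}\|=\rho_{jk}^\infty$, and (4) says that $\Theta\succeq\kappa I$.

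For $j\ne k$, (1) gives $D_j\Theta_{jk}D_k=\operatorname{Cov}(\varepsilon_j,\varepsilon_k)=-\mathscr B_{jk}D_k^2$. Cancelling $D_k$, and then taking adjoints with $j$ and $k$ exchanged, we get

$$D_j\Theta_{jk}=-\mathscr B_{jk}D_k,\qquad\Theta_{jk}D_k=-D_j\mathscr B_{kj}^*.\tag{12}$$

In eigenbases of $D_j$ and $D_k$, these identities give $(\Theta_{jk})_{mm'}^2=(\mathscr B_{jk})_{mm'}(\mathscr B_{kj})_{m'm}$. By Cauchy–Schwarz, $\|\Theta_{jk}\|_{\rm HS}\le B$.

By Lemma 1 and $D\Theta=(I-\mathscr B)D$, the operator $\Theta$ is injective. Since $\Theta-I$ is compact, (4) holds for some $\kappa>0$ in every Hilbert–Schmidt model, as stated in Section 3.4.

Because $g=(I-\mathscr B)^{-1}\varepsilon$, every score lies in the range of $\eta$. Also $\mathbb E[\langle g,f\rangle\eta(v)]=\langle Df,v\rangle$. Hence $\langle g,f\rangle=\eta(\Theta^{-1}Df)$ and $\operatorname{Cov}(g)=D\Theta^{-1}D$, so (5) and (6) apply.

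The positive operator $\Gamma_j=\sum_{k\ne j}\Theta_{jk}\Theta_{kj}$ has trace at most $sB^2$. By (12), $\Gamma_jD_j=D_j\mathscr T_j$ and $D_j\Gamma_j=\mathscr T_j^*D_j$. As in the theory of symmetrizable operators (Lax, 1954), $D_j$ gives injections

$$\ker(\mathscr T_j-\lambda)\to\ker(\Gamma_j-\lambda)\to\ker(\mathscr T_j^*-\lambda).$$

For real $\lambda\ne0$, the outer spaces have the same finite dimension because $\mathscr T_j$ is compact. Both maps are therefore bijections. So $U_j=D_jV_j$ contains the leading $r=M-M_0$ eigenvectors of $\Gamma_j$, or its whole range if the rank is smaller. It follows that

$$\|W_l\Theta_{lk}\|^2\le\|W_l\Gamma_lW_l\|\le\frac{sB^2}{r+1}\qquad(l\ne k).$$

Since $W_k\Theta_{kk}P_k=0$, the $k$-th block column of $W\Theta P$ has squared norm at most $s^2B^2/(r+1)$. With $\|Q\|\le1/\kappa$, (5) gives

$$\|\tilde\Theta_{jk}-P_j\Theta_{jk}P_k\|\le\kappa\beta.$$

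For a non-edge, $\Theta_{jk}=0$ by (12), and (6) gives $\rho_{jk}(V)\le\beta$. For any pair, $\|\Theta_{jk}-P_j\Theta_{jk}P_k\|\le2\sqrt\beta$, and (6) gives the stated lower bound.

**Part 2.** Put $d=8M$, and take $\Delta_1,\Delta_2$ on $\mathbb R^d$ from Lemma 4. Let $\Xi=\theta\Xi^0$ as in Lemma 2, with every $\iota_j$ the inclusion of $\mathbb R^d$ in $\ell^2$. Here $\theta=c_1B/\sqrt d\le c_1$ for a small absolute constant $c_1$. Put $\sigma_m^2=1/(400d)$ for $2\le m\le d$, and $\sigma_m^2=2^{d-m}/(400d)$ for $m>d$.

By (E1), condition (4) holds with $\kappa=1/2$, and

$$\|\mathscr B_{jk}\|_{\rm HS}\le\theta\,\|D_0\|_{\rm HS}\max_l\|T_l\|\cdot20\sqrt d\le21c_1B\le B.$$

Since $\sum_{m\ge2}\sigma_m^2=1/400$, the span of $e_1$ is adequate, and hence so is the first principal component. The model thus lies in $\mathcal F(4,B,1/2,1)$.

Let $V$ be adequate with dimensions at most $M$. By (E3), Lemma 2 applies with $e=e_1$, and its projection has rank between 1 and $2M=d/4$. Lemma 4 forces $K\sqrt\delta\ge c_0$. If $c_1\le c_0^2/(2K^2)$, some non-edge has $\|\tilde\Theta_{jk}\|\ge c_0^2\theta^2/(2K^2)$. By (6), $b(V)\ge cB^2/M$. ∎

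### A.7 Proof of Proposition 1

We use the argument of Greenshtein and Ritov (2004) for constrained least squares. Let $\Delta$ be the largest operator-norm error among the $p^2$ empirical cross-covariance operators. Gaussianity gives $\mathbb E|g_k|^{2q}\le2^qq!$ for all $q\ge1$. Bernstein's inequality in Hilbert space (Bosq, 2000, Theorem 2.5), applied to $g_k\otimes g_l$, and a union bound then give $\Delta\le C'\sqrt{\log(p/\alpha)/n}$ with probability at least $1-\alpha$.

On the constraint set, the empirical and population risks differ by at most $(1+L)^2\Delta$. The true coefficients $\mathscr B_{jk}^*f_m$ are feasible, so $\hat h^m$ has excess risk at most $2(1+L)^2\Delta$. For a unit vector $f=\sum_mc_mf_m$, put $\hat h=\sum_mc_m\hat h^m$. By Cauchy–Schwarz, the prediction error

$$R=\sum_{k\ne j}\langle g_k,\hat h_k-\mathscr B_{jk}^*f\rangle$$

has variance at most $\nu=2M(1+L)^2\Delta$.

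Hence $\operatorname{Var}(Y\mid\hat x_{-j})$ exceeds $\operatorname{Var}(Y\mid g_{-j})$ by an amount in $[0,\nu]$. Since $\operatorname{Var}(Y\mid\hat x_{-jk})\ge\operatorname{Var}(Y\mid g_{-jk})$, we get $\hat d_k(f)\ge d_k(f)-\nu$.

If $k\notin\mathscr N_j$, then

$$\kappa\operatorname{Var}\langle g_k,\hat h_k\rangle\le\operatorname{Var}\langle\varepsilon_k,\hat h_k\rangle=\operatorname{Var}(R\mid g_{-k})\le\nu.$$

Dropping node $k$ from the predictor therefore leaves an error of variance at most $4\nu/\kappa$. Hence $\hat d_k(f)\le4\nu/\kappa$. ∎

## Appendix B. Useful Lemmas

**Lemma 1.** *Under Assumption 2, let $\mathscr B$ be the block operator $(\mathscr B_{jk})$, with zero blocks off the edges. Then $I-\mathscr B_{AA}$ is invertible for every $A\subseteq[p]$, and the model is regular.*

*Proof.* By (1), $(I-\mathscr B_{AA})g_A=\mathscr B_{AA^c}g_{A^c}+\varepsilon_A$, and the two terms on the right are independent. Suppose that $(I-\mathscr B_{AA})^*f=0$. Pairing the identity with $f$ gives two independent centered variables with sum zero, so $\langle\varepsilon_A,f\rangle=0$. Taking the covariance with $\langle g_j,f_j\rangle$ gives $\operatorname{Var}\langle\varepsilon_j,f_j\rangle=0$ for $j\in A$. Injectivity of $\operatorname{Cov}(g)$ yields $f_j=0$. By the Fredholm alternative, $I-\mathscr B_{AA}$ is invertible. Hence $\mathbb E[g_A\mid g_{A^c}]=(I-\mathscr B_{AA})^{-1}\mathscr B_{AA^c}g_{A^c}$. ∎

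The next lemma turns a truncation with small false edges into a finite-dimensional subspace that is almost invariant under two prescribed operators.

**Lemma 2.** *Let $\Delta_1,\Delta_2$ be self-adjoint operators of norm at most one on a Hilbert space $\mathcal K$. Put*

$$T_1=T_2=(I+\Delta_1/100)^{1/2},\qquad T_3=T_4=(I+\Delta_2/100)^{1/2}.$$

*For each node $j\in\{a,a',1,2,3,4\}$ of $K_{2,4}$, let $\iota_j$ be an isometry of $\mathcal K$ into a Hilbert space $\mathcal K_j$, and let $U_j\subseteq\mathcal K_j$ be finite dimensional. Let $\Xi^0$ and $\Xi$ be self-adjoint block operators supported on the edges, with*

$$\Xi^0_{lj}=\iota_lT_l\iota_j^*\quad(l\in[4],\ j\in\{a,a'\}),\qquad\|\Xi-\theta\Xi^0\|\le\theta^2,\qquad0<\theta\le1/10.$$

*Define $\tilde\Theta$ from $\Theta=I-\Xi$ by (5), and put $\delta=\theta+\theta^{-2}\max_{jk\notin K_{2,4}}\|\tilde\Theta_{jk}\|$. Suppose that a unit vector $e$ satisfies $\mathrm{dist}(\iota_je,U_j)\le0.15$ for $j=a,a'$.*

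*Then there is an orthogonal projection $\Pi$ on $\mathcal K$, of rank at most $\dim U_a+\dim U_{a'}$, such that*

$$|(I-\Pi)e|\le\tfrac12,\qquad\max_i\|(I-\Pi)\Delta_i\Pi\|\le K\sqrt\delta,$$

*where $K$ is an absolute constant.*

*Proof.* Put $C_j=\iota_j^*P_j\iota_j$, so that $0\preceq C_j\preceq I$. Define

$$N=I-\tfrac12(C_a+C_{a'}),\qquad Z=\sum_{l=1}^4T_l(I-C_l)T_l.$$

Since $\|\Xi^0\|\le3$, we have $\Xi Q\Xi=\theta^2\Xi^0W\Xi^0+O(\theta^3)$. Hence (7) gives, for distinct $l,k\in[4]$,

$$\iota_a^*\tilde\Theta_{aa'}\iota_{a'}=-\theta^2C_aZC_{a'}+O(\theta^3),\qquad\iota_l^*\tilde\Theta_{lk}\iota_k=-2\theta^2C_lT_lNT_kC_k+O(\theta^3).$$

So for $\epsilon$ equal to an absolute multiple of $\delta$,

$$\|C_aZC_{a'}\|\le\epsilon,\qquad\|C_lT_lNT_kC_k\|\le\epsilon.\tag{13}$$

Let $\Pi$ be the spectral projection of $N$ for $[0,1/10]$. Its range lies in that of $C_a+C_{a'}$, which bounds its rank. Also $|(I-\Pi)e|^2\le10\langle e,Ne\rangle\le0.225$, so $\Pi\ne0$. We may assume that $\epsilon\le1/20$, since otherwise the remaining conclusion holds for large $K$. Put $t=\|N\Pi\|\le1/10$, and write $|y|_N^2=\langle y,Ny\rangle$. The main point is that $t=O(\epsilon)$.

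*The pair $a,a'$.* Let $u$ be a unit vector in the range of $\Pi$, and choose $v$ in that range with $(I-N)v=u$. Then $C_av=u+h$ and $C_{a'}v=u-h$ for some $h$. Since $C_j^2\preceq C_j$,

$$1+|h|^2=\tfrac12\big(|C_av|^2+|C_{a'}v|^2\big)\le\langle v,(I-N)v\rangle\le\frac1{1-t}.$$

Thus $|h|^2\le10t/9$. Using $\|Z\|\le4.04$, $|v|\le10/9$ and (13), we get

$$\langle u,Zu\rangle=\langle h,Zh\rangle+\langle C_av,ZC_{a'}v\rangle\le4.5\,t+1.3\,\epsilon.\tag{14}$$

Write $T_l^2u=y_l+r_l$, where $y_l=T_lC_lT_lu$ and $r_l=T_l(I-C_l)T_lu$. Since $(I-C_l)^2\preceq I-C_l$,

$$\sum_l|r_l|^2\le1.01\,\langle u,Zu\rangle\le5t+2\epsilon.\tag{15}$$

*The pairs within $[4]$.* By (13), $|\langle y_l,Ny_k\rangle|\le2\epsilon$ for $l\ne k$. Since $T_1=T_2$, we have $y_1-y_2=r_2-r_1$. Therefore

$$|y_1|_N^2+|y_2|_N^2\le2|r_1|^2+2|r_2|^2+4\epsilon,$$

and the same holds for nodes 3 and 4. With $y=\sum_ly_l$, this gives

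$$\sum_l|y_l|_N^2\le10t+12\epsilon,\qquad|y|_N^2\le10t+36\epsilon.\tag{16}$$

*Bounding $t$.* Now choose $u$ with $Nu=tu$. By (14),

$$\langle y,u\rangle=\sum_l\langle u,T_l^2u\rangle-\langle u,Zu\rangle\ge3.96-0.45-0.065>3.4.$$

Hence $|y|_N^2\ge t\langle y,u\rangle^2\ge11.5\,t$. Comparison with (16) gives $t\le24\epsilon$.

*Conclusion.* For every unit vector $u$ in the range of $\Pi$, (15) and (16) now give $|T_l^2u|_N\le|y_l|_N+|r_l|\le27\sqrt\epsilon$. Since $N\succeq(I-\Pi)/10$, we obtain $\|(I-\Pi)T_l^2\Pi\|\le86\sqrt\epsilon$. The identities $T_1^2=I+\Delta_1/100$ and $T_3^2=I+\Delta_2/100$ finish the proof. ∎

The last two lemmas are versions of the known facts credited in Section 1.1. We prove the forms that we need.

**Lemma 3.** *If $\Pi$ is a finite-rank orthogonal projection on $\ell^2$ with $|(I-\Pi)e_1|\le1/2$, then $\|(I-\Pi)S\Pi\|>1/2$.*

*Proof.* Suppose not. Then $|\Pi Su|\ge(\sqrt3/2)|u|$ on the range of $\Pi$, so $\Pi S$ is a bijection of that range. Choose $u$ in it with $\Pi Su=\Pi e_1$. Then $|u|\le(2/\sqrt3)|\Pi e_1|$. Since $|\Pi e_1|\ge\sqrt3/2$,

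$$0=\langle Su,e_1\rangle\ge|\Pi e_1|^2-|u|/4>0,$$

a contradiction. ∎

**Lemma 4.** *There is an absolute constant $c_0>0$ with the following property. For every $d\ge4$, there are symmetric $d\times d$ matrices $\Delta_1,\Delta_2$ of norm at most one such that $\max_i\|(I-\Pi)\Delta_i\Pi\|\ge c_0$ for every orthogonal projection $\Pi$ of rank between 1 and $d/4$.*

*Proof.* Let $X_i=(Y_i+Y_i^\top)/\sqrt{2d}$, where $Y_1$ and $Y_2$ have independent standard normal entries. The bound $\mathbb E\|Y_i\|\le2\sqrt d$ and Markov's inequality give $\max_i\|X_i\|\le12$ with probability at least $1/2$.

Fix $\Pi$ of rank $k\le d/4$. By rotation invariance, the two blocks $(I-\Pi)X_i\Pi$ together have $q=2k(d-k)\ge3kd/2$ independent $N(0,1/d)$ entries. If both blocks have norm at most $\tau<1/2$, then a $\chi^2_q$ variable is at most $2kd\tau^2\le4q\tau^2/3$. Since $\mathbb P(\chi_q^2\le qx)\le(ex)^{q/2}$, this event has probability at most $(2\tau)^{3kd/2}$.

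The $d\times k$ matrices with orthonormal columns have a $c_0$-net in operator norm of size at most $(3/c_0)^{kd}$. This gives a $2c_0$-net for the projections of rank $k$. Suppose that $\max_i\|X_i\|\le12$ and that some $\Pi$ has both blocks of norm at most $12c_0$. Then some net point has both blocks of norm at most $60c_0$. The probability that this happens for some $k$ is at most

$$\sum_{k\ge1}\big\{(3/c_0)(120c_0)^{3/2}\big\}^{kd},$$

which is below $1/2$ for small $c_0$. With positive probability, $\Delta_i=X_i/12$ therefore has the required property. ∎
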